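# Exact Asymptotics and Worst-Case Rate of Majorization-Minimization for Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The RSDP algorithm of Hu and Yao solves low-rank semidefinite programs with the $\ell_1$ loss by majorization-minimization. Its guarantee assumes a coercive objective and states that limit points are critical. In this paper, we drop the assumption and determine the behavior of every run of the unchanged algorithm. The iterates converge at least linearly, converge like $X_*+k^{-\nu}U$, grow like $k^{\nu}U$, or grow like $\sigma^kU$. The exponent $\nu$ belongs to a finite set of rationals, and in the divergent cases $U$ certifies that coercivity fails. We also determine how slow convergence can be. With $m$ observations of an $n\times n$ matrix, $1/\nu\le(2n)^{O(m)}$ at every rank $r$, whereas general effective Łojasiewicz inequalities give $2^{O(nr+m)}$. Finally, we construct instances showing that the worst case is $(n/m)^{\Theta(m)}$ for fixed rank, $m\ge3$ and $n\ge4m$.

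## 1 Introduction

Semidefinite programming (SDP) is used to learn kernels, embeddings and sparse principal components from side information. To resist corrupted observations, Hu and Yao [2019] combined the factorization $Z=XX^\top$ with the $\ell_1$ loss:

$$\min_{X\in\mathbb R^{n\times r}}\mathcal R(X)\equiv\sum_{\tau=1}^m\left|\mathrm{tr}(X^\top Q_\tau X)-t_\tau\right|+\frac\gamma2\mathrm{tr}(X^\top AX)+\frac\lambda2\|X\|^2,\tag{1}$$

where $\gamma,\lambda>0$. They solved (1) by a majorization-minimization (MM) algorithm called RSDP. Their Theorem 1 shows that, for coercive $\mathcal R$, the objective decreases sufficiently, the iterates are bounded, and limit points are critical. The journal version [Yao *et al.*, 2022] allows inexact steps and nonconvex losses, with the same type of conclusion.

RSDP is a prox-linear method, so more follows from the Łojasiewicz inequality. Such methods either converge to a critical point or escape to infinity [Bolte and Pauwels, 2016; Pauwels, 2016]. In the first case, the argument of [Attouch and Bolte, 2009] gives an error bound $O(k^{-\nu})$. Applying [D'Acunto and Kurdyka, 2005] to the cubic Lagrangian of (1) makes it explicit, with $1/\nu\le3\cdot6^{nr+m-1}$. However, these results do not identify the true rate, and they do not describe escaping runs. The latter matter here, since sparse PCA, one of the three original applications, is coercive only when its solution is zero.

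Finer results exist for gradient flows. Secants converge at a finite limit [Kurdyka *et al.*, 2000] and at infinity [Grandjean, 2007; Do *et al.*, 2026]. Slow rates have been classified [Choi and Hung, 2024], and non-oscillation is treated in [arXiv:2612.33902]. For gradient descent, Bégout *et al.* [2026] prove directional alignment at generic minimizers. These works concern differentiable objectives. In contrast, RSDP takes full steps on a linearized nonsmooth loss, whose multipliers need not be unique.

Our contributions are as follows:

- With no assumption on the data or the starting point, we prove that every run has one of four asymptotic forms (Theorem 1).
- We bound the exponent of every convergent run, uniformly in $r$ and polynomially in $n$ for fixed $m$ (Theorem 2(a)).
- We construct coercive instances matching this bound up to constants in the exponent, for fixed $r$ or for $m\le n^{1-\epsilon}$ (Theorem 2(b)).

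### Notation

We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, $\|X\|^2=\langle X,X\rangle$ and $\|X\|_B^2=\langle X,BX\rangle$. For a symmetric matrix $M$, $M_+$ is its positive part and $|M|=2M_+-M$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants.

## 2 Robust Semidefinite Programming

### 2.1 Formulation

We take each $Q_\tau$ symmetric, which does not change (1). Let $C_0=\frac12(\gamma A+\lambda I)$; any symmetric matrix can occur as $C_0$. For $z\in[-1,1]^m$, define

$$c_\tau(X)=\langle X,Q_\tau X\rangle-t_\tau,\qquad S_z=C_0+\sum_\tau z_\tau Q_\tau,\qquad L(X,z)=\langle X,S_zX\rangle-t^\top z.$$

Then $\mathcal R(X)=\max_zL(X,z)$. A point $X$ is critical if $S_zX=0$ for some maximizing $z$. We write $\mathcal R_0$ for the objective with $t=0$. Since $|\mathcal R-\mathcal R_0|\le\|t\|_1$, the objective is coercive exactly when $\mathcal R_0(U)>0$ for all $U\ne0$.

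### 2.2 Examples without Coercivity

**Example 1: Sparse PCA.** In [Hu and Yao, 2019], the loss is $\sum_{i\le j}|(XX^\top)_{ij}|$ and $A=-\Sigma$ for a covariance matrix $\Sigma$. As $t=0$, every critical point has value zero. Hence coercivity forces $X=0$ to be the only critical point.

**Example 2: An unattained infimum.** For $n=2$ and $r=1$, let $\mathcal R=|x_1x_2-1|+x_2^2$. The infimum is $0$. The only critical point is the origin, with value $1$.

## 3 Optimization Algorithm

### 3.1 The Convex Surrogate

Let $B=\sum_\tau|Q_\tau|+\frac12(\lambda I+\gamma A_+)$. The surrogate of [Hu and Yao, 2019] can be written as

$$\mathcal H(\tilde X;X)=\max_{z\in[-1,1]^m}\left\{L(X,z)+2\langle S_zX,\tilde X\rangle\right\}+\|\tilde X\|_B^2.\tag{2}$$

We use only that $B\succ0$ and $B\succeq S_z$ for all $z$. The change of variables $X\mapsto B^{1/2}X$ makes $B=I$ and $S_z\preceq I$. We adopt these coordinates in Sections 3.2 and 3.3 and in the proofs.

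### 3.2 Estimates for One Step

At a point $X$, let $\Delta$ and $\phi$ be the minimizer and minimum value of (2). Let $z$ be the least-norm maximizer of the concave dual function $L(X,z)-\|S_zX\|^2$ on $[-1,1]^m$. Put

$$S=S_z,\qquad\Phi=L(X,z),\qquad D^2=\mathcal R(X)-\phi,\qquad X^+=X+\Delta.$$

All of these are semialgebraic functions of $X$. A superscript $+$ denotes evaluation at $X^+$, and a subscript $k$ denotes evaluation at the $k$th iterate.

**Lemma 1.** *We have $\Delta=-SX$, and $z$ attains the maximum in (2) at $\tilde X=\Delta$. Moreover, for a constant $K$ depending only on the data:*

*(a) $\phi=\Phi-\|\Delta\|^2$ is the dual optimal value, and $\mathcal R^+\le\phi\le\Phi\le\mathcal R$;*

*(b) $D^2=\|\Delta\|^2+\sum_\tau(|c_\tau|-z_\tau c_\tau)\le\mathcal R-\mathcal R^+$;*

*(c) $(D^+)^2\le\phi-\phi^+\le K\|\Delta\|^2$;*

*(d) $\Phi-\Phi^+\ge2\|\Delta\|^2-\langle\Delta,S^+\Delta\rangle$.*

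### 3.3 Estimates along Arcs

An *arc* is a semialgebraic curve $X(s)$, considered as $s\to0^+$ or $s\to\infty$. A dot denotes differentiation in $s$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the arc.

**Lemma 2.** *Along every arc, $\dot{\mathcal R}=-2\langle\Delta,\dot X\rangle+O(D^2/s)$.*

Fix a center $P\in\mathbb R^{n\times r}$ and a level $\mathcal R_*\in\mathbb R$. Define

$$g=\mathcal R-\mathcal R_*,\quad\rho=\|X-P\|,\quad u=\frac{X-P}\rho,\quad h=\frac g{\rho^2},\quad\zeta=\frac{\rho D}g,\quad F_j=\frac{\Phi-\mathcal R_*}{\rho^j},$$

where $j$ is rational. Split the step as $\Delta=pu+E$ with $E\perp u$, and let $q=\|E\|$. We work on

$$\Omega=\{X\ne P:\ g>0,\ \phi\ge\mathcal R_*\},$$

where $D^2\le g$.

An arc in $\Omega$ is *slow* if $g\to0$, $h\to0$, and $\rho$ tends to $0$ or $\infty$. We parametrize it by $\rho$. Then $g\sim a\rho^l$ for some $a>0$ and a rational *exponent* $l$. We have $l>2$ if $\rho\to0$, and $l<0$ if $\rho\to\infty$.

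**Proposition 1.** *Along a slow arc with exponent $l$,*

*(a) $lg/\rho=-2p+o(D)$, and in particular $D>0$;*

*(b) $\Phi-\Phi^+\ge2p^2+q^2-o(D^2)$;*

*(c) $\rho^j(F_j-F_j^+)\ge q^2+2(1-j/l)p^2-o(D^2)$;*

*(d) $\rho^2(h-h^+)\ge D^2-4p^2/l-o(D^2)$.*

*Moreover, the exponents of slow arcs with bounded $\zeta$, over all $P$ and $\mathcal R_*$, form a finite set $\Lambda$.*

**Remark 1.** The finite set of exponents, the ratio $F_l$, and the control function in Step 6 of Appendix A.4 adapt the proof of the gradient conjecture in [Kurdyka *et al.*, 2000]. That proof uses the exact energy identity of a smooth flow. Sufficient decrease cannot replace this identity in the argument, since it loses the factor $2$ in front of $p^2$. Proposition 1(b) recovers the factor by using the Lagrangian value $\Phi$ and the separability of the $\ell_1$ loss. No constraint qualification is needed.

### 3.4 Complete Algorithm

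The original listing starts from $X_1=0$, which is a fixed point because $\Delta=-SX$. We therefore allow any start.

**Algorithm 1** RSDP [Hu and Yao, 2019].

1. Choose $X_1\in\mathbb R^{n\times r}$.
2. For $k=1,2,\dots$, set $X_{k+1}=X_k+\arg\min_{\tilde X}\mathcal H(\tilde X;X_k)$.

**Theorem 1.** *For any data and any $X_1$, exactly one of the following holds. Here $X_*$ is a critical point of $\mathcal R$ and $U$ is a nonzero matrix.*

*(a) $\|X_k-X_*\|=O(\delta^k)$ for some $\delta\in(0,1)$.*

*(b) $X_k=X_*+k^{-\nu}(U+o(1))$ for some $\nu>0$.*

*(c) $X_k=k^\nu(U+o(1))$ for some $\nu\in(0,\frac12)$.*

*(d) $X_k=\sigma^k(U+o(1))$ for some $\sigma>1$.*

*The exponent $\nu$ lies in a finite set of rationals independent of $X_1$. In (b) and (c), the objective has a finite limit $\mathcal R_*$, and*

$$\mathcal R(X_k)-\mathcal R_*\sim\frac{2\nu^2}{1\pm2\nu}\|U\|_B^2\,k^{-1\mp2\nu},\tag{3}$$

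*with the upper signs in (b). In (c) and (d), with $\sigma=1$ in (c),*

$$2(1-\sigma)BU\in\partial\mathcal R_0(U),\qquad\mathcal R_0(U)=(1-\sigma)\|U\|_B^2\le0.\tag{4}$$

By (4), coercivity excludes (c) and (d). Thus Theorem 1 and Lemma 1(b) contain the theorem of Hu and Yao. Table 1 compares the guarantees.

| analysis | coercivity | bounded runs | unbounded runs |
|---|---|---|---|
| [Hu and Yao, 2019; Yao *et al.*, 2022] | needed | limit points are critical | excluded |
| [Pauwels, 2016] with general Łojasiewicz bounds | not needed | upper bound, $1/\nu\le2^{O(nr+m)}$ | norm tends to infinity |
| this paper | not needed | at least linear, or exact rate and direction with $1/\nu\le(2n)^{O(m)}$ | exact rate and direction |

Table 1: Guarantees for Algorithm 1.

## 4 Worst-Case Study

### 4.1 The Slowest Convergent Runs

**Theorem 2.** *(a) Let $d=n\min\{r,\lfloor\sqrt{2m+6}\rfloor\}$. In case (b) of Theorem 1,*

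$$\frac1\nu\le2^{4m+5}\binom{d+2m+2}{2m+2}.$$

*(b) For all $r\ge1$, $m\ge3$ and $n\ge4m$, there is a coercive instance with a run in case (b) for which*

$$\frac1\nu=2\left\lfloor\frac n{2m}\right\rfloor^{m-2}-2.$$

In the range of part (b), the largest value of $\log(1/\nu)$ is therefore $\Theta(m\log(n/m))$ for fixed $r$. If also $m\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, it is $\Theta(m\log n)$ uniformly in $r$.

The kernel learning experiments of [Hu and Yao, 2019] have $m\asymp n$ and $r\asymp\sqrt m$. There, part (a) lowers the bound on $\log(1/\nu)$ from $O(n^{3/2})$ to $O(n\log n)$.

**Remark 2.** That a few quadratics have complexity polynomial in the dimension is familiar from [Barvinok, 1993; Nie and Ranestad, 2009]. Bounding a Łojasiewicz exponent through an algebraic degree follows [D'Acunto and Kurdyka, 2005]. Chains of powers are the classical source of large exponents [Kollár, 1999]. Part (b) realizes each link of such a chain, of arbitrary degree, with one observation. Its starting point is specially chosen, so it does not describe random initialization.

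### 4.2 The Other Regimes

**Exponential growth.** In Example 1, suppose $\mathcal R(X_1)<0$. Since $t=0$, Lemma 1 gives

$$\|X_{k+1}\|_B^2-\|X_k\|_B^2\ge-2\Phi_k\ge-2\mathcal R(X_1)>0.$$

This excludes (a), (b) and (c), so (d) holds. Here $B=\frac12(n+1+\lambda)I$. By (4), $X_k/\|X_k\|$ converges to a critical point of $\mathcal R$ on the unit sphere. That constrained problem is the factorized form of the trace-one, $\ell_1$-penalized relaxation of [d'Aspremont *et al.*, 2007].

**Polynomial growth.** In Example 2, a run with $\mathcal R(X_1)<1$ cannot converge. Since $\mathcal R\ge0$, it must be in case (c).

**No direction in case (a).** Let

$$\mathcal R=|x_1^2-x_2^2-1|+|2x_1x_2|+\tfrac12(x_1^2+x_2^2).$$

At $(1,0)$, the residuals have independent gradients and the multiplier $(-\frac12,0)$ is interior. Nearby, each step therefore makes both linearized residuals zero. This is Newton's method for $w^2=1$, where $w=x_1+\mathrm ix_2$, and it squares $(w-1)/(w+1)$. If this ratio starts small with argument $2\pi/3$, the direction of $w_k-1$ has two limit points. Thus a limit direction cannot be added to (a).

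## 5 Conclusion

In this paper, we classified all runs of RSDP without assuming coercivity or nondegeneracy. We also determined the order of the logarithm of its worst-case exponent for fixed rank and for $m\le n^{1-\epsilon}$. The results are asymptotic and concern critical points, not global minimizers. A logarithmic gap remains when $m\asymp n$ and $r\asymp\sqrt m$.

## References

[arXiv:2612.33902] Non-oscillation of gradient trajectories for definable potentials. Preprint, 2026.

[Attouch and Bolte, 2009] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

[Barvinok, 1993] A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 10, 1993.

[Bégout *et al.*, 2026] P. Bégout, J. Bolte, T. Mariotti, and F. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.

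[Bochnak *et al.*, 1998] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Bolte and Pauwels, 2016] J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41, 2016.

[Choi and Hung, 2024] B. Choi and P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. Preprint, 2024.

[D'Acunto and Kurdyka, 2005] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 87, 2005.

[d'Aspremont *et al.*, 2007] A. d'Aspremont, L. El Ghaoui, M. Jordan, and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 49, 2007.

[Do *et al.*, 2026] T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

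[Grandjean, 2007] V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations*, 233, 2007.

[Hu and Yao, 2019] E.-L. Hu and Q. Yao. Robust learning from noisy side-information by semidefinite programming. In *IJCAI*, 2019.

[Kollár, 1999] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38, 1999.

[Kurdyka *et al.*, 2000] K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.

[Morgan and Sommese, 1987] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, 24, 1987.

[Nie and Ranestad, 2009] J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. *SIAM J. Optim.*, 20, 2009.

[Pataki, 1998] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

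[Pauwels, 2016] E. Pauwels. The value function approach to convergence analysis in composite optimization. arXiv:1604.01654, 2016.

[Yao *et al.*, 2022] Q. Yao, H. Yang, E.-L. Hu, and J. Kwok. Efficient low-rank semidefinite programming with robust loss functions. *TPAMI*, 2022.

## Appendix A: Proofs

### A.1 Tools

We use the Tarski–Seidenberg theorem, semialgebraic choice, and the following standard facts [Bochnak *et al.*, 1998].

**(T1)** As $s\to0^+$ or $s\to\infty$, a semialgebraic function $w(s)$ is eventually zero, or satisfies $w\sim as^l$ and $s\dot w=(l+o(1))w$ with $a\ne0$ and $l$ rational. Hence, also for vector functions, $s\dot w=O(\|w\|)$, and $s\dot w\to0$ if $w$ is bounded.

**(T2)** Let $\mu>0$ and $\psi\ge0$ be semialgebraic on a semialgebraic set. If $\inf\mu=0$, then $\mu\to0$ along some arc in the set. If $\psi\to0$ along every such arc, then $\psi\le\mu^\epsilon$ wherever $\mu$ is small, for some $\epsilon\in(0,1)$. Indeed, choose an arc with $\mu=s$ on which $\min(\psi,1)$ is at least half its supremum over $\{\mu=s\}$, and apply (T1).

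**(T3)** In a semialgebraic family of functions of one variable, each function is $C^1$ and monotone on the pieces of a partition into a uniformly bounded number of intervals and points.

Finally, if $V_k>0$ is nonincreasing and $0<\epsilon\le1$, concavity gives

$$\sum_{k\ge i}V_k^{\epsilon-1}(V_k-V_{k+1})\le V_i^\epsilon/\epsilon.\tag{5}$$

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Minimizing over $\tilde X$ in (2) at fixed $z$ gives $\tilde X=-S_zX$ and the stated dual function. By the minimax theorem, $(\Delta,z)$ is a saddle point. The identity

$$L(X+\Delta,z')=L(X,z')+2\langle S_{z'}X,\Delta\rangle+\langle\Delta,S_{z'}\Delta\rangle\tag{6}$$

and $S_{z'}\preceq I$ give $\mathcal R^+\le\phi$. This proves (a). Part (b) follows from $\mathcal R-\Phi=\sum_\tau(|c_\tau|-z_\tau c_\tau)$.

For (c), we have $(D^+)^2=\mathcal R^+-\phi^+\le\phi-\phi^+$. Testing the dual at $X^+$ with $z$ gives

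$$\phi^+\ge\Phi-2\|\Delta\|^2+\langle\Delta,S\Delta\rangle-\|\Delta-S\Delta\|^2\ge\phi-K\|\Delta\|^2.$$

For (d), take $z'=z^+$ in (6). By optimality of $z$, the first two terms on the right sum to at most $\Phi-2\|\Delta\|^2$. ∎

*Proof of Lemma 2.* Differentiating $\Phi=L(X,z)$ gives

$$\dot\Phi=-2\langle\Delta,\dot X\rangle+\sum_\tau\dot z_\tau c_\tau.\tag{7}$$

Applying (T1) to $1-|z_\tau|$ gives $\dot z_\tau=O((1-|z_\tau|)/s)$. By Lemma 1(b), $(1-|z_\tau|)|c_\tau|\le D^2$. So the sum in (7) is $O(D^2/s)$. Since $0\le\mathcal R-\Phi\le D^2$, the derivative of $\mathcal R-\Phi$ is also $O(D^2/s)$. ∎

### A.3 Proof of Proposition 1

On a slow arc, $D\le\sqrt h\,\rho=o(\rho)$ and $\dot X=u+\rho\dot u=u+o(1)$.

(a) Lemma 2 gives $(l+o(1))g/\rho=-2p+o(D)$. Since $l\ne0$, we get $g/\rho=O(D)$, and (a) follows.

(b) By Lemma 1(c), $S^+X=-\Delta^+-S^+\Delta=O(D)$ and $\Phi^+=\mathcal R+O(D^2)$. Hence (6) gives $\mathcal R(X)-L(X,z^+)=O(D^2)$. Together with Lemma 1(b) at $X^+$, this yields

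$$(1-|z^+_\tau|)(|c_\tau|+|c_\tau^+|)=O(D^2).\tag{8}$$

By (T1), $\dot z_\tau^+=O((1-|z_\tau^+|)/\rho)$ and $\dot c_\tau=O(|c_\tau|/\rho)$. Applying (T1) to $S^+X$ gives

$$S^+\dot X=-\sum_\tau\dot z_\tau^+Q_\tau X+O(D/\rho).$$

Pair this identity with $\Delta$ and with $\dot X$, using

$$2\langle Q_\tau X,\Delta\rangle=c_\tau^+-c_\tau+O(D^2),\qquad2\langle Q_\tau X,\dot X\rangle=\dot c_\tau.$$

By (8), we obtain $\langle S^+\dot X,\Delta\rangle=O(D^2/\rho)$ and $\langle S^+\dot X,\dot X\rangle=O(D/\rho)$. Thus $\langle S^+u,\Delta\rangle=o(D)$ and $\langle S^+u,u\rangle=o(1)$. Consequently,

$$\langle\Delta,S^+\Delta\rangle=\langle E,S^+E\rangle+2p\langle S^+u,\Delta\rangle-p^2\langle S^+u,u\rangle\le q^2+o(D^2).$$

Lemma 1(d) now gives (b).

(c), (d) We have $(\rho^+/\rho)^j=1+jp/\rho+o(D/\rho)$. By (a), both $g/\rho$ and $(\Phi-\mathcal R_*)/\rho$ equal $-2p/l+o(D)$. Therefore

$$(\rho^+)^j(F_j-F_j^+)=\Phi-\Phi^+-2jp^2/l+o(D^2).$$

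Using (b) and $\rho^+/\rho\to1$ proves (c). The same computation with $g-g^+\ge D^2$ proves (d).

Finally, if $\zeta$ is bounded, (a) gives $-2p\rho/g\to l$. By (T2), $l\in\Lambda$ exactly when there are $P$, $\mathcal R_*$ and $K$ such that

$$\inf_{X\in\Omega,\ \zeta\le K}\left(g+h+\min(\rho,1/\rho)+|l+2p\rho/g|\right)=0.$$

So $\Lambda$ is a semialgebraic subset of $\mathbb R$ contained in $\mathbb Q$, and is finite. ∎

### A.4 Proof of Theorem 1

Let $\mathcal R_*=\lim\mathcal R(X_k)$. Steps 1–7 treat finite $\mathcal R_*$. Then $D_k^2\le g_k-g_{k+1}$. If some $g_k=0$, the run stops at a critical point and (a) holds. So assume $g_k>0$ for all $k$.

**Step 1: Convergence or escape.** Consider a bounded arc with $g>0$ and $g\to0$, parametrized by $s=g$. Lemma 2 and (T1) give $1=o(D/g)+O(D^2/g)$. This is impossible if $D/g$ is bounded, so

$$D/g\to\infty.\tag{9}$$

By (T2), on any fixed ball $D\ge g^{1-\epsilon}$ wherever $g>0$ is small. Late iterates in the ball therefore satisfy $\|\Delta_k\|\le g_k^{\epsilon-1}(g_k-g_{k+1})$.

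Suppose the run has a limit point $X_*$. By (5), a sufficiently late iterate near $X_*$ is followed by a path of finite length inside the unit ball around $X_*$. Hence $X_k\to X_*$. Since $D_k\to0$, any limit point $z$ of $z_k$ satisfies $S_zX_*=0$ and $L(X_*,z)=\mathcal R(X_*)$. So $X_*$ is critical. In this case set $P=X_*$.

Otherwise $\|X_k\|\to\infty$. In that case set $P=0$, and note that $h_k\to0$. In both cases the iterates lie in $\Omega$.

**Step 2: A convergent run satisfies (a) or has $h_k\to0$.** First suppose $h_k\ge\eta>0$ for all large $k$. Take an arc in $\Omega\cap\{h\ge\eta\}$ with $\rho\to0$. Then $g\to0$, so Lemma 2 gives $g/\rho=O(D+D^2/\rho)$. If $D^2/g\to0$, this implies $g/\rho=O(D)$ and $h=O(D^2/g)\to0$, a contradiction. By (T2), $D_k^2/g_k$ is eventually bounded away from zero. Hence $g_k$ decays geometrically. Since $\|\Delta_k\|\le\sqrt{g_k}$, (a) holds.

Now suppose $\liminf h_k=0$. Choose $\eta\in(0,1)$ with $(1-\eta)(1-2/l)\ge\eta$ for all $l\in\Lambda\cap(2,\infty)$. Let $G=(1-\eta)F_2+\eta h$, so that $\eta h\le G\le h$ on $\Omega$. On a slow arc with $\rho\to0$, Proposition 1(c,d) gives

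$$\rho^2(G-G^+)\ge\eta D^2+2\left[(1-\eta)(1-2/l)-\eta\right]p^2-o(D^2).$$

If $\zeta$ is bounded, the bracket is nonnegative. Otherwise $p=o(D)$ by Proposition 1(a). In both cases $G^+<G$ eventually.

By (T2), there is $\delta>0$ such that $G^+<G$ on $\Omega\cap\{\rho\le\delta,\ h\le\delta\}$. Once a late iterate has $G_k\le\eta\delta$, induction shows that $G_k$ keeps decreasing. Thus $G_k\to0$, and $h_k\to0$.

In Steps 3–7 we may therefore assume $h_k\to0$. This implies $\rho_{k+1}/\rho_k\to1$.

**Step 3: For each $l\in\Lambda$, $g_k/\rho_k^l$ has a limit in $[0,\infty]$.** Write $F$ for the function $F_l$, and $F^{(k)}=F(X_k)$. Lemma 1(a) gives

$$F^{(k+1)}\le g_{k+1}/\rho_{k+1}^l\le(1+o(1))F^{(k)}.\tag{10}$$

For $K>1$, consider the strip $\mathcal S=\{X\in\Omega:K^{-1}\le g/\rho^l\le K\}$. Every arc in $\mathcal S$ with $g\to0$ is slow with exponent $l$. By Proposition 1 and (T2), there is $\epsilon\in(0,1)$ such that, on $\mathcal S$ for small $g$,

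$$F-F^+\ge\rho^{-l}(q^2-g^\epsilon D^2),\qquad|2p+lg/\rho|\le g^\epsilon D,\qquad h\le g^\epsilon.\tag{11}$$

The second inequality implies $\zeta\ge|l|/3$.

Suppose $F^{(k)}$ has no limit. Then there are $0<a_1<a_2$ and arbitrarily late $i<j$ with $F^{(i)}\le a_1$, $F^{(j)}\ge a_2$, and $a_1<F^{(k)}<a_2$ for $i<k<j$. By (10), $F^{(i+1)}\le a_1+o(1)$, and the intermediate iterates lie in one fixed strip. By (11) and (5),

$$F^{(j)}-F^{(i+1)}\le K\sum_{k>i}g_k^{\epsilon-1}D_k^2=o(1),$$

a contradiction. By (10), $g_k/\rho_k^l$ has the same limit as $F^{(k)}$.

**Step 4: One of these limits is finite and positive.** Suppose not. For $l\in\Lambda'=\Lambda\cup\{0,2\}$, let $v_l=\log(\rho^l/g)$. The semialgebraic function $\mu=\sum_{l\in\Lambda'}e^{-|v_l|}$ then tends to zero along the run.

Take an arc in $\Omega\cap\{g\le1,\ h\le1\}$ with $\mu\to0$. It has $g\to0$ and $h\to0$. If $\rho$ has a finite positive limit, then $\zeta\to\infty$ by (9). Otherwise the arc is slow with exponent outside $\Lambda$, so again $\zeta\to\infty$. By (T2), $1/\zeta_k\le\mu_k^\epsilon$ for large $k$ and some $\epsilon\in(0,1)$.

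Put $d_k=D_k^2/g_k\le1$, so that $D_k/\rho_k=d_k/\zeta_k$. For large $k$,

$$v_{l,k+1}-v_{l,k}\ge d_k-O(D_k/\rho_k)\ge d_k/2.$$

The intervals $[v_{l,k},v_{l,k}+d_k/2)$ are thus disjoint and have length at most $\frac12$. Comparing with $\int e^{-\epsilon|v|}dv$ and summing over large $k$ gives

$$\sum_k\frac{D_k}{\rho_k}\le\sum_{l\in\Lambda'}\sum_kd_ke^{-\epsilon|v_{l,k}|}<\infty.$$

So $\log\rho_k$ converges, a contradiction.

Fix $l\in\Lambda$ with $F^{(k)}\to a\in(0,\infty)$, and a strip $\mathcal S$ containing all late iterates. From now on, $\epsilon$ is as in (11).

**Step 5: A Łojasiewicz inequality on spheres.** Let $\xi=\rho q/g$ and $W=\{X\in\mathcal S:D^2\le g\sqrt h\}$. We claim that, for some $\theta\in[\frac12,1)$ and $\alpha>0$,

$$|F-a|\le\xi^{1/\theta}+g^\alpha\quad\text{on }W\text{, wherever }|F-a|\text{ and }g\text{ are small.}\tag{12}$$

This is the counterpart of [Kurdyka *et al.*, 2000, Proposition 5.3]. Define the semialgebraic functions

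$$\omega(y,s)=\min\left\{1,\ \inf\{\xi:X\in W,\ \rho^l=s,\ |F-a|=y\}\right\},\qquad\omega(y)=\lim_{s\to0}\omega(y,s).$$

Suppose $\omega(y)<K'y$ for all small $y$. Then we can choose points $X(y,s)$ in the displayed set with $\xi<K'y$. The choice is semialgebraic and is defined for $0<y\le y_0$ and $0<s<s_0(y)$, with $s_0$ positive and continuous.

Fix $y_1\in(0,y_0)$. For small $s$, the curve $y\mapsto X(y,s)$ is defined on $[y_1,y_0]$ and lies on one sphere. Outside finitely many values of $y$, (7) gives

$$1=|\partial_yF|\le2KK'y\|\partial_yu\|+s^{-1}\sum_\tau|c_\tau||\partial_yz_\tau|.\tag{13}$$

On $W$ we have $D^2=O(s^{1+\delta})$, where $\delta=(l-2)/(2l)>0$. Also $|c_\tau|\le s^{-N}$ for a fixed $N>0$ and small $s$. Thus

$$|c_\tau|\le\min\left\{s^{-N},\ \frac{O(s^{1+\delta})}{1-|z_\tau|}\right\}.$$

Integrating over each monotone piece of $z_\tau$ and using (T3),

$$\int|c_\tau||\partial_yz_\tau|\,dy=O(s^{1+\delta}\log(1/s))=o(s).$$

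By (T3), $\int\|\partial_yu\|\,dy$ is also bounded independently of $s$ and $y_1$. Divide (13) by $y$, integrate, and let $s\to0$. This bounds $\log(y_0/y_1)$ independently of $y_1$, which is impossible.

By (T1), it follows that $\omega(y)\ge2y^\theta$ for small $y$ and some rational $\theta\in[\frac12,1)$. So $\omega(y,s)\ge y^\theta$ for $s$ below a positive semialgebraic threshold. By (T1), that threshold exceeds $Ky^{1/\alpha}$ for some $\alpha>0$ and small $y$. If $y=|F-a|>g^\alpha$, then $s\le Kg<Ky^{1/\alpha}$, so $\xi\ge y^\theta$. This proves (12).

**Step 6: The direction converges.** Fix $0<\beta<\min(\alpha,\epsilon/2)$, and put

$$V_k=F^{(k)}-a+g_k^\beta,\qquad w_k^2=\xi_k^2+g_k^\beta\zeta_k^2.$$

By (11) and $g_k^\beta-g_{k+1}^\beta\ge\beta g_k^{\beta-1}D_k^2$, there is $\delta'>0$ such that, for large $k$,

$$V_k-V_{k+1}\ge\delta'(q_k^2+g_k^\beta D_k^2)/g_k=\delta'h_kw_k^2.$$

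Hence $V_k$ eventually decreases strictly to zero.

We claim $V_k^\theta=O(w_k)$. This is clear if $g_k^\beta\zeta_k^2\ge1$. Otherwise

$$D_k^2/g_k=h_k\zeta_k^2\le h_kg_k^{-\beta}\le\sqrt{h_k},$$

so $X_k\in W$. Then (12) and $\zeta_k\ge|l|/3$ give $V_k^\theta\le\xi_k+2g_k^{\beta/2}=O(w_k)$.

Consequently, $q_k/\rho_k=h_k\xi_k=O(V_k^{-\theta}(V_k-V_{k+1}))$, which is summable by (5). Since $\|u_{k+1}-u_k\|=O(q_k/\rho_k)$, the sequence $u_k$ converges.

**Step 7: The exact rate.** By (11) and $\zeta_k\ge|l|/3$,

$$\log\frac{\rho_{k+1}}{\rho_k}=\frac{p_k}{\rho_k}+O\!\left(\frac{D_k^2}{\rho_k^2}\right)=-\frac l2h_k+O(g_k^{\epsilon-1}D_k^2).$$

The errors are summable by (5). Let $H_k=\sum_{i<k}h_i$ and $\kappa=l(l-2)/2>0$. Since $h_k\sim a\rho_k^{l-2}$, we get $h_ke^{\kappa H_k}\to a'$ for some $a'>0$. As $h_k\to0$, this gives $e^{\kappa H_{k+1}}-e^{\kappa H_k}\to\kappa a'$. Therefore

$$h_k\sim\frac1{\kappa k},\qquad\rho_k\sim(a\kappa k)^{-1/(l-2)}.$$

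Put $\nu=1/|l-2|$. With Step 6, we obtain (b) if $l>2$ and (c) if $l<0$. Formula (3) follows from $g_k=h_k\rho_k^2$ and $\kappa=(1\pm2\nu)/(2\nu^2)$.

**Step 8: The case $\mathcal R_*=-\infty$.** Here $\|X_k\|\to\infty$. Take $P=0$ and $T=\|t\|_1$, and let $\sigma(X)=\rho^+/\rho$. This ratio is bounded by $\bar\sigma=\max_z\|I-S_z\|_{\rm op}$. Since $\Phi=-p\rho-t^\top z$, for large $k$ we have

$$\sigma_k-1\ge p_k/\rho_k\ge(-\Phi_k-T)/\rho_k^2>0.\tag{14}$$

Let $M=I-S\succeq0$, so that $Mu=\sigma u^+$. Comparing $z$ with $z^+$ in (2) gives

$$2\sigma\langle M^+u,u^+\rangle-\langle M^+u,u\rangle\ge2\sigma^2-\sigma\langle u,u^+\rangle+t^\top(z-z^+)/\rho^2.$$

We have $\langle M^+(u-u^+),u-u^+\rangle\ge0$ and $\|M^+u^+\|=\sigma^+$. For $\sigma\ge1$, the left side is therefore at most

$$(2\sigma-2)\langle u,M^+u^+\rangle+\langle u^+,M^+u^+\rangle\le(2\sigma-1)\sigma^+.$$

With $b_k=(2\sigma_k-1)\rho_k^2\in[\rho_k^2,\rho_{k+1}^2]$, it follows that

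$$\sigma_{k+1}-\sigma_k\ge\tfrac14\|u_{k+1}-u_k\|^2+t^\top(z_k-z_{k+1})/b_k.\tag{15}$$

The $b_k$ are eventually nondecreasing, and $t^\top z_k-T\le0$. By (15), $\tilde\sigma_k=\sigma_k+(t^\top z_k-T)/b_{k-1}$ is eventually nondecreasing. By (14),

$$\tilde\sigma_k-1\ge(-\Phi_k-T-2T\bar\sigma^2)/\rho_k^2>0$$

for large $k$. Hence $\sigma_k\to\sigma_*>1$.

Let $w=\|u^+-u\|+1/\rho$, and consider an arc with $|\sigma-\sigma_*|+w\to0$. By Lemma 1(a),

$$\frac\phi{\rho^2}=\max_{z'}\left\{\langle u,(S_{z'}-S_{z'}^2)u\rangle-\frac{t^\top z'}{\rho^2}\right\}=\sigma-\sigma^2+O(w^2).$$

The derivative of this maximum along the arc equals the derivative with $z'=z$ held fixed. Since $Su=(1-\sigma)u+O(w)$, $\dot u\perp u$ and $s\dot u\to0$, we obtain $s\frac d{ds}(\phi/\rho^2)=o(w)$. By (T1), $\phi/\rho^2-(\sigma_*-\sigma_*^2)=o(w)$. Thus $\sigma-\sigma_*=o(w)$. By (T2), for some $\epsilon\in(0,1)$,

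$$|\sigma_k-\sigma_*|=O(w_k^{1+\epsilon}).$$

Set $V_k=\sigma_*-\sigma_k+K\rho_k^{-2}$ with $K$ large. By (15) and $\sigma_*>1$, eventually $V_k-V_{k+1}\ge w_k^2/8$. Also $V_k\to0$ and $V_k=O(w_k^{1+\epsilon})$. By (5), $\sum w_k<\infty$. So $u_k$ converges and $\sum|\sigma_k-\sigma_*|<\infty$. The latter shows that $\rho_k/\sigma_*^k$ has a finite positive limit, proving (d).

**Step 9: The certificate.** In (c) and (d), let $u=U/\|U\|$, let $\sigma=\lim\rho_{k+1}/\rho_k$, and let $z$ be a limit point of $z_k$. From $\Delta_k=-S_kX_k$ we get $S_zu=(1-\sigma)u$. After division by $\rho_k^2$, the function maximized by $z_k$ in (2) converges uniformly to

$$z'\mapsto(2\sigma-1)\langle u,S_{z'}u\rangle.$$

So $z$ attains the maximum defining $\mathcal R_0(u)$. Returning to the original coordinates gives (4). The four cases are clearly exclusive. ∎

### A.5 Proof of Theorem 2(a)

**Reduction to a cubic polynomial.** The number $l=2+1/\nu$ lies in $\Lambda$. So some slow arc with $\rho\to0$ has $\Phi-\mathcal R_*\asymp\rho^l$ and $D=O(\rho^{l-1})$. Whenever $|z_\tau|<1$, optimality in (2) gives $c_\tau=-2\langle Q_\tau X,\Delta\rangle=O(D)$. Take points $(X_i,z_i)$ on this arc with $\rho_i\to0$.

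The $m+3$ quantities $\langle X,Q_\tau X\rangle$, $\langle X,C_0X\rangle$, $\|X\|^2$ and $\|S_{z_i}X\|^2$ are linear in $XX^\top$. A system of $m+3$ linear equations with a positive semidefinite solution has one of rank $r'$ with $r'(r'+1)/2\le m+3$ [Pataki, 1998]. We may thus replace each $X_i$ by a matrix with $d/n$ columns, preserving these quantities.

Pass to a convergent subsequence on which $\mathcal I=\{\tau:|z_{i,\tau}|<1\}$ and the remaining entries of $z_i$ are fixed. Regard $\mathcal L=L-\mathcal R_*$ as a polynomial in $w=(X,z_{\mathcal I})$. Then

$$w_i\to w_*,\qquad\mathcal L(w_i)\asymp\rho_i^l,\qquad\|\nabla\mathcal L(w_i)\|=O(\rho_i^{l-1}).$$

**An algebraic function that detects $\nu$.** By the Łojasiewicz inequality, $\|\nabla\mathcal L\|\ge|\mathcal L|^\theta$ on a small closed ball $\mathcal B$ around $w_*$, for some $\theta\in(\frac12,1)$. Let

$$G_\mu=\|\nabla\mathcal L\|^2-\mu\mathcal L,\qquad\chi(\mu)=\min_{\mathcal B}G_\mu.$$

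For $\mu>0$ we have $0\ge\chi(\mu)\ge-\mu^{2\theta/(2\theta-1)}$. For a large constant $K$, testing at $w_i$ gives $\chi(K\rho_i^{l-2})\le-\rho_i^{2l-2}$. By (T1), $\chi(\mu)\sim-a\mu^e$ as $\mu\to0^+$, with $a>0$ and

$$2<e\le\frac{2l-2}{l-2}=2+2\nu.\tag{16}$$

**Its degree.** Add a slack coordinate so that $\mathcal B$ becomes the projection of a sphere, with variable $\hat w$ and center $\hat w_*$. Let $\chi(\mu,v)$ be the minimum of $G_\mu-\langle v,\hat w\rangle$ on this sphere. This function is continuous, and each minimizer solves

$$\nabla G_\mu+\kappa(\hat w-\hat w_*)=v\tag{17}$$

for some $\kappa$.

The complex solutions $(\mu,v,\hat w,\kappa)$ of (17) and the sphere equation form a graph over the product of the complex sphere with $\mathbb C^2$. This variety is irreducible and has the same dimension as the space of pairs $(\mu,v)$. Its projection to that space contains all real points. The projection is therefore dominant and generically finite, of some degree $\beta$.

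To bound $\beta$, recall that $\|\nabla\mathcal L\|^2=4\|S_zX\|^2+\sum_{\mathcal I}c_\tau^2$. Introduce unknowns $y_\tau=c_\tau(X)$ for $\tau\in\mathcal I$. Besides the $d$ entries of $X$, there are now $N=2|\mathcal I|+2\le2m+2$ unknowns. The $X$-equations are

$$8S_z^2X+4\sum_{\mathcal I}y_\tau Q_\tau X-2\mu S_zX+\kappa(X-X_\circ)=v_X,$$

where $X_\circ$ is the matrix part of $w_*$. They have degree at most $1$ in $X$ and $2$ in the other unknowns. The remaining $N$ equations have degree at most $2$ in each group.

By the multihomogeneous Bézout theorem [Morgan and Sommese, 1987], the number of isolated solutions is at most the coefficient of $x^dy^N$ in $(x+2y)^d(2x+2y)^N$. Thus

$$\beta\le2^N\sum_j2^j\binom dj\binom Nj\le4^N\binom{d+N}N.$$

The function $G_\mu-\langle v,\hat w\rangle$ on the variety has degree at most $\beta$ over $\mathbb C(\mu,v)$. So $\Pi(\mu,v,\chi(\mu,v))=0$ for a nonzero polynomial $\Pi$ of degree at most $\beta$ in its last argument. Restrict to a real line $v=sv_0$ on which $\Pi$ is not identically zero. Divide by the largest power of $s$ dividing it, and let $s\to0$. This gives a nonzero relation $\Pi_0(\mu,\chi(\mu))=0$ of degree at most $\beta$ in $\chi$.

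Two monomials in this relation with different powers of $\chi$ must have the same order in $\mu$. Hence $e$ has denominator at most $\beta$. By (16), $2\nu\ge e-2\ge1/\beta$. ∎

### A.6 Proof of Theorem 2(b)

It suffices to treat $r=1$ in dimension at most $n$. Extra zero columns remain zero. So do extra zero rows, on which we set $C_0=I$ and $Q_\tau=0$.

**The instance.** Let $J=m-2$, $b=\lfloor n/(2m)\rfloor\ge2$ and $l=2b^J$. The coordinates of $X$ are $x_0$, $y_0$, and $x_{j,i},y_{j,i}$ for $1\le j\le J$ and $1\le i\le b$. We identify $x_{j+1,1}=x_{j,b}$ and write $x_{j,0}=x_0$. There are $2Jb-J+3\le n$ coordinates. Define

$$\mathcal R=|x_0^2-1|+2\left|\|X\|^2-2\right|+\sum_j\Big|\sum_iy_{j,i}x_{j,i-1}\Big|+\sum_{j,i}y_{j,i}x_{j,i}+x_{J,b}^2.$$

This has $m$ observations. It is coercive because $\sum y_{j,i}x_{j,i}\ge-\|X\|^2$. Its Lagrangian is

$$L=z_0(x_0^2-1)+2z_0'(\|X\|^2-2)+\sum_{j,i}y_{j,i}(x_{j,i}-z_jx_{j,i-1})+x_{J,b}^2.$$

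Let $X_*$ have $x_0=y_0=1$ and all other coordinates zero. There, $C_0X_*=0$, all residuals vanish, and their gradients are independent. Their common tangent space is

$$\mathcal T=\{x_0=y_0=y_{1,1}=\dots=y_{J,1}=0\}.$$

On $\mathcal T$, the form $\langle X,C_0X\rangle$ equals $\sum_j\sum_{i\ge2}y_{j,i}x_{j,i}+x_{J,b}^2$. Its kernel is the $x_{1,1}$-axis.

The Hessian of $L$ at $(X_*,0)$ in all variables except $x_{1,1}$ is therefore nonsingular. The implicit function theorem gives an analytic curve $(\Gamma(s),\bar z(s))$ through $(X_*,0)$, with $x_{1,1}=s$, on which all other partial derivatives vanish. These equations give zero residuals, $x_0=1$, $\bar z_0'=0$ and $x_{j,i}=\bar z_j^{\,i}$. Hence $\bar z_1=s$ and $\bar z_{j+1}=\bar z_j^{\,b}$. It follows that

$$L(\Gamma(s),z)=s^l\ \text{ for every }z,\qquad S_{\bar z(s)}\Gamma(s)=O(|s|^{l-1}).\tag{18}$$

**The local dynamics.** Pass to coordinates with $B=I$. Near $X_*$, the unconstrained dual maximizer is unique, analytic in $X$, and close to zero. Thus the map $X\mapsto X^+$ is analytic and makes all linearized residuals zero.

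Its derivative at $X_*$ is $\Pi_{\mathcal T}(I-C_0)$, where $\Pi_{\mathcal T}$ is the orthogonal projection onto $\mathcal T$. On $\mathcal T$ this operator is symmetric and positive semidefinite, and $1$ is a simple eigenvalue. Let $\mathcal E$ be the sum of the other generalized eigenspaces in the whole space. The restriction $M_0$ to $\mathcal E$ has no eigenvalue of modulus one.

Testing the dual with $\bar z(s)$ and using (18) gives $D(\Gamma(s))=O(|s|^{l-1})$. Therefore $\Delta(\Gamma(s))=s^{l-1}W+O(s^l)$ for some $W$, and $\Gamma'(0)$ is the eigenvector with eigenvalue $1$. The residuals and linearized residuals both vanish on $\Gamma$, so $W\in\mathcal T$. Differentiating (18) at fixed $z$ gives $-2\langle\Delta,\Gamma'\rangle=ls^{l-1}$. Hence

$$W=-\kappa\Gamma'(0)+W',\qquad\kappa>0,\quad W'\in\mathcal E.$$

The map $(s,v)\mapsto\Gamma(s)+v$, with $v\in\mathcal E$, is a local chart. For small $s>0$, write $v=s^{l-1}\left((I-M_0)^{-1}W'+\omega\right)$. Uniformly for $\|\omega\|\le1$, one step reads

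$$s^+=s-\kappa s^{l-1}+O(s^l),\qquad\omega^+=M_0\omega+e(s,\omega),\qquad e(s,\omega)=O(s).\tag{19}$$

**A slow run.** Fix a small $s_1>0$. Given any sequence $\omega_k$ in the unit ball of $\mathcal E$, the first recursion in (19) defines a positive decreasing sequence $s_k$. Split $e(s_k,\omega_k)=e_k^{\rm s}+e_k^{\rm u}$ along the stable and unstable subspaces of $M_0$, and set

$$\omega_k'=\sum_{i<k}M_0^{k-1-i}e_i^{\rm s}-\sum_{i\ge k}M_0^{k-1-i}e_i^{\rm u}.$$

The negative powers are taken on the unstable subspace. Then $\omega_{k+1}'=M_0\omega_k'+e(s_k,\omega_k)$ and $\|\omega_k'\|=O(s_1)\le1$.

The map $\omega\mapsto\omega'$ is continuous on a product of unit balls, which is convex and compact in the product topology. By the Schauder–Tychonoff theorem it has a fixed point, and this fixed point is a run of Algorithm 1.

By (19), $s_k\to0$ and $s_{k+1}^{2-l}-s_k^{2-l}\to\kappa(l-2)$. Thus $\|X_k-X_*\|\asymp k^{-1/(l-2)}$. The run is in case (b), with $1/\nu=l-2=2b^{m-2}-2$. ∎
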